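# One Extra Layer Can Reverse the Implicit Regularization in Deep Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth is expected to strengthen the low-rank bias of CP tensor factorization, because it raises the exponent that governs the growth of each rank-one block. We show that the larger exponent can have the opposite effect. We construct a completion problem of order four and minimum rank 3, and study gradient flow at large width from vanishing Gaussian initialization. The shallow factorization learns rank 3. Every deep factorization, even one with a single matrix per block, learns a rank linear in the dimension and mispredicts entries on which all minimum-rank completions agree. A second example gives a linear gap in the other direction.

## 1. Introduction

Overparameterized models can fit their data in many ways, and factorizations are the main setting in which the choice made by gradient methods can be analyzed. A recurring finding is that small initialization favors low rank and that depth sharpens this preference (Arora et al., 2019; Gissin et al., 2020; Li et al., 2021). For Canonical-Polyadic (CP) factorization, Razin et al. (2021) showed that rank-one blocks move slowly while small and quickly once large.

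Hariz et al. (2022) inserted chains of matrices into each block and proved that the exponent in this law increases without bound with the depth. From this and from experiments, they concluded that deeper factorizations reach low rank more reliably. We ask whether their theorems can be strengthened to such a guarantee. The weakest useful form would bound the rank learned by a sufficiently deep factorization in terms of the rank learned by the shallow one. No such bound exists. Our contributions are as follows:

- we give an explicit problem on which the shallow factorization learns the minimum rank 3, while every deep factorization learns rank $m+1$, with $m$ proportional to the dimension (Theorem 3.3);
- we show that the deep factorizations err on $m$ unobserved entries that minimum rank determines and that the shallow one predicts exactly (Proposition 3.2 and Theorem 3.3);
- we give a problem on which one matrix per block lowers the learned rank from $d$ to 1 (Theorem 3.4).

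## 2. Problem Setup and Background

**Notation and terminology.** Tensors have order $N=4$. Rank means canonical rank, and norms are Euclidean or Frobenius. A *label* is a pair (mode, index), so an entry $\omega$ is a set of four labels. For a set $\mathcal S$ of entries, a label is *outside* $\mathcal S$ if no entry of $\mathcal S$ contains it, and *inside* otherwise.

**Deep CP factorization.** Given depths $k_1,\dots,k_4\ge0$ and a width $R$, the model is
$$\mathcal W=\sum_{r=1}^R\Phi(\theta_r),\qquad \Phi(\theta_r)=\bigotimes_{n=1}^4 A_1^{n,r}\cdots A_{k_n}^{n,r}w_r^n,$$
with square matrices $A_i^{n,r}$. Put $K=\sum_n k_n$. The vector $\theta_r$ collects the $L=4+K$ *factors* of block $r$. The model is *shallow* if $K=0$ and *deep* otherwise. We observe values $y_\omega$ for $\omega\in\Omega$, set $E_\omega=y_\omega-\mathcal W_\omega$, and run gradient flow on $\mathcal L=\frac12\|E\|^2$:
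$$\dot\theta_r=\sum_{\omega\in\Omega}E_\omega\nabla\Phi_\omega(\theta_r),\qquad \theta_r(0)=\alpha\,\xi_r. \tag{1}$$
The $\xi_r$ are independent, with one of two laws:

- **(G)** all coordinates are independent standard Gaussians;
- **(B)** as in (G), after which the $L$ factors are rescaled to a common norm, keeping $\|\xi_r\|$ fixed.

**Related work.** Our starting point is the following theorem. Its hypothesis holds under (B).

**Theorem 2.1** (Hariz et al., 2022). *Suppose that the factors within each block have equal norms at time $0$. While block $r$ is nonzero, $\rho_r=\|\bigotimes_n w_r^n\|$ satisfies*
$$\dot\rho_r=N\delta_r\,\rho_r^{\,2-2/N+K/N},$$
*where $\delta_r$ is the inner product of $-\nabla\mathcal L(\mathcal W)$ with the block formed from the normalized factors.*

A block therefore needs time of order at least $\alpha^{2-L}$ to emerge. Our examples exploit this delay.

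Ge et al. (2021) analyzed deflation for shallow CP factorization. The closest complete description of a trajectory is due to Yarotsky et al. (2026), who treat shallow CP with fully observed diagonal targets. Like them and Kunin et al. (2025), we order the blocks by activation times computed from a small-weight limit. The directional convergence of small homogeneous networks is studied by Kumar and Haupt (2024).

For matrices, Bai et al. (2024) showed that disconnected observations decouple at depth two. Shin and Yun (2026) showed that depth can couple them and thereby lower the rank. Theorem 3.4 is a tensor counterpart of that effect. Theorem 3.3 turns the coupling against the deep model, using the classical example on which greedy coloring of a bipartite graph needs many colors (Johnson, 1974). We know of no earlier proof that depth can increase the rank learned by a CP factorization.

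## 3. Main Results

**Definition 3.1.** For given $\xi_1,\dots,\xi_R$, the flow *learns rank $\chi$* if it converges to zero loss for all small $\alpha$ and, as $\alpha\to0$:

- the limiting parameters stay bounded, and those of all but $\chi$ blocks tend to zero;
- every accumulation point of the limiting tensor has rank exactly $\chi$.

We call these accumulation points the *learned tensors*.

Fix $m\ge3$. Index modes 1 and 2 by $I=\{D,H,1,\dots,m\}$, mode 3 by $\{D,H,a_1,b_1,\dots,a_m,b_m\}$, and mode 4 by $\{D,a,b\}$. Problem $\Pi_m$ has the following observations, for all $i\in\{1,\dots,m\}$ and $i'\in I\setminus\{i\}$.

| Entries | Value |
|---|---|
| $\mathsf D=(D,D,D,D)$ | $20m$ |
| $\mathsf H=(H,H,H,b)$ | $10m$ |
| $\mathsf a_i=(i,i,a_i,a)$, $\ \mathsf b_i=(i,i,b_i,b)$ | $1$ |
| $Z_1$: $(i,D,D,D)$, $(D,i,D,D)$ | $0$ |
| $Z_2$: $(i',i,a_i,b)$, $(i,i',a_i,b)$ | $0$ |
| $Z_3$: $(i,H,H,a)$, $(i,D,a_i,D)$, $(i,D,b_i,D)$ | $0$ |

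Let $Z=Z_1\cup Z_2\cup Z_3$, and call the other observed entries *positive*. The *test entries* $(i,i,a_i,b)$ are unobserved.

**Proposition 3.2.** *The minimum rank of a completion of $\Pi_m$ is $3$. Every completion of rank $3$ vanishes on the test entries.*

**Theorem 3.3.** *Fix $m\ge3$, the depths, and either initialization. For $\Pi_m$, the following holds with probability tending to $1$ as $R\to\infty$.*

1. *If $K=0$, the flow learns rank $3$, and the learned tensors vanish on the test entries.*
2. *If $K\ge1$, the flow learns rank $m+1$. The learned tensors equal $\pm1$ on each test entry and are at distance at least $2$ from every tensor of rank at most $m$.*

The same problem serves for all depths and all placements of the matrices. Since $\alpha\to0$ separately for each model, the comparison does not depend on how scales are matched across depths. The gap can also go the other way.

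**Theorem 3.4.** *Observe only the entries $(i,i,i,i)$ of a $d\times d\times d\times d$ tensor, all equal to $1$, and use (G). If $K\ge1$, the flow almost surely learns rank $1$. If $K=0$ and $R\ge d$, it learns rank $d$ with probability $\prod_{i<d}(1-i/R)$.*

## 4. Proof Overview

Each block that emerges will fit one *class* of positive entries. The classes are
$$K=0:\quad \{\mathsf D\},\ \{\mathsf H,\mathsf b_1,\dots,\mathsf b_m\},\ \{\mathsf a_1,\dots,\mathsf a_m\};$$
$$K\ge1:\quad \{\mathsf D,\mathsf H\},\ \{\mathsf a_1,\mathsf b_1\},\ \dots,\ \{\mathsf a_m,\mathsf b_m\}.$$
Distinct positive entries have distinct mode-3 labels. By inspection, if $\mathcal S$ is a subset of a class, then every observed entry not in $\mathcal S$ has a label outside $\mathcal S$.

Write mode $n$ of a block as $A_1h^n$, where $A_1$ is the leftmost factor. If $k_n=0$, this means $A_1=w^n$ and $h^n=1$. For a label $\ell$ of that mode, let $\theta[\ell]$ be the corresponding row of $A_1$, and let $x_\ell=\langle\theta[\ell],h^n\rangle/\|h^n\|$. With $G=\prod_n\|h^n\|$, we have $\Phi_\omega=G\prod_{\ell\in\omega}x_\ell$. Define
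$$Q_{\mathcal S}(\theta)=\sum_{\ell\text{ outside }\mathcal S}\|\theta[\ell]\|^2 .$$

Let $\mathcal P$ be the set of nonzero $\theta$ under (G), and the set of nonzero $\theta$ with factors of equal norm under (B). It is a smooth cone, invariant under (1). For a nonempty set $\mathcal U$ of positive entries, put $f_{\mathcal U}=\sum_{\omega\in\mathcal U}y_\omega\Phi_\omega$. A *group* of $\mathcal U$ consists of its entries with a given first index, so it is a single entry or a pair $\{\mathsf a_i,\mathsf b_i\}$. Distinct groups share no labels in modes 1, 2 and 3.

**Lemma 4.1.** *For almost every initial point in $\mathcal P$, the solution of $\xi'=\nabla f_{\mathcal U}(\xi)$ blows up in finite time, and there is a group $\mathcal G$ such that the following holds at blow-up.*

1. *$\xi/\|\xi\|$ converges to a point $\theta^*$ on a normally nondegenerate manifold of local maxima of $f_{\mathcal U}$ in the unit sphere of $\mathcal P$.*
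2. *$Q_{\mathcal G}(\theta^*)=0$. For $\omega\in\mathcal G$, we have $\Phi_\omega(\theta^*)>0$ and $f_{\mathcal U}(\theta^*)=y_\omega L^{-L/2}$.*
3. *The rows of $\xi$ outside $\mathcal G$ have finite limits, and the limits of the corresponding $|x_\ell|$ are pairwise distinct.*

**Sketch of the proof of Theorem 3.3.** Small blocks follow the flow of Lemma 4.1 on the time scale $\alpha^{2-L}$, with $\mathcal U$ the set of entries not yet fitted. At large width, the first block emerges on $\mathsf D$. Its four coordinates on $\mathsf H$ are then of order $\alpha$, and they need time of order $\alpha^{-2}$ to grow.

If $K=0$, new blocks emerge on this same time scale, and the fastest of them takes $\mathsf H$. It shares a label with each $\mathsf b_i$, so it captures all of them in time $O(\alpha^{-1})$. A third block captures all the $\mathsf a_i$.

If $K\ge1$, then $\alpha^{-2}\ll\alpha^{2-L}$, so the first block takes $\mathsf H$ before any other block moves. The zeros $Z_1$ keep it away from the $\mathsf b_i$. Each later block emerges on a pair $\{\mathsf a_i,\mathsf b_i\}$, and the zeros $Z_2$ confine it there. Appendix A gives the full argument.

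**Proof of Proposition 3.2.** For each shallow class, take the outer product of the indicator vectors of its labels, with weight $y_\omega$ on the mode-3 label of $\omega$. The sum of these three tensors is a completion.

Now flatten any completion, with rows indexed by modes 1, 3 and columns by modes 2, 4. Let $i,i',i''\le m$ be distinct. The rows $(D,D),(i'',b_{i''}),(i',a_{i'})$ and the columns $(D,D),(i'',b),(i',a)$ form a triangular matrix with nonzero diagonal. So the rank is at least 3.

If the rank is 3, every row of the flattening is determined by these three columns. Rows $(i,a_i)$ and $(i',a_{i'})$ both vanish in the first two, so the former is a multiple of the latter. The latter vanishes in column $(i,b)$. Hence the entry $(i,i,a_i,b)$ is zero. ∎

## 5. Conclusion

The growth law of deep CP factorization delays new blocks, which gives existing blocks time to absorb more data. This can lower or raise the learned rank by a factor linear in the dimension. Any theorem stating that depth lowers the rank must therefore make assumptions on the data or the sampling.

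Our observation patterns are designed, and the required width and initialization scale depend on the depth. We leave open whether the reversal occurs at order three or under uniformly random sampling.

## A. Proofs

We use four classical facts.

- **(T1)** Analytic gradient flows on compact manifolds converge. A polynomial $\mathcal L\ge0$ satisfies $\|\nabla\mathcal L\|\ge c\mathcal L^\beta$, for some $\beta<1$, at the points of a given ball where it is small (Łojasiewicz, 1984). Its gradient trajectories within that ball have uniformly bounded length (Kurdyka, 1998).
- **(T2)** Almost no trajectory of a smooth gradient ascent flow converges to a critical point whose Hessian has a positive eigenvalue. This follows from the center-stable manifold theorem (Shub, 1987).
- **(T3)** A compact, normally attracting manifold of equilibria has a neighborhood smoothly foliated by the stable manifolds of its points (Fenichel, 1979).
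- **(T4)** Near a hyperbolic sink, a smooth flow is linear in a $C^1$ chart tangent to the identity (Hartman, 1960).

Except in Lemma A.3, asymptotic notation refers to $\alpha\to0$. Constants $c,C>0$ may depend on everything except $\alpha$.

### A.1. Preliminaries

Along (1), $\|E\|$ is nonincreasing, and every block satisfies
$$\frac{d}{dt}\|\theta[\ell]\|^2=2\sum_{\omega\ni\ell}E_\omega\Phi_\omega(\theta). \tag{2}$$
Put $\lambda=\|\theta\|/\sqrt L$. In a mode of depth $k$, write $A_{k+1}=w$, set $e_{k+1}=1$, and let $e_{i-1}$ be the direction of $A_i\cdots A_{k+1}$. Then $A_i=\lambda_ie_{i-1}e_i^\top+B_i$ with $B_ie_i=0$.

**Lemma A.1.** *If $\alpha=o(\lambda)$, then $B_i=O(\alpha)$ and $\lambda_i^2=\lambda^2+O(\alpha^2)$. In particular, $G=(1+o(1))\lambda^K$ and $\|\theta[\ell]\|^2=x_\ell^2+O(\alpha^2)$. Moreover,*
$$\dot x_\ell=G\sum_{\omega\ni\ell}E_\omega\prod_{\ell'\in\omega\setminus\{\ell\}}x_{\ell'}+O\big(\alpha^2\lambda^{-2}\|\dot\theta\|\big). \tag{3}$$

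*Proof.* The matrices $A_i^\top A_i-A_{i+1}A_{i+1}^\top$ and the differences of squared factor norms are conserved (Arora et al., 2018; Hariz et al., 2022). They are therefore $O(\alpha^2)$. Taking the trace on $e_i^\perp$ gives $\|B_i\|^2\le\|B_{i+1}\|^2+O(\alpha^2)$. Downward induction from $B_{k+1}=0$ shows that the $e_i$ are well defined and proves the first claims.

Write $\dot A_1=gh^\top$. Then
$$\dot h=\sum_{i=2}^{k+1}\|A_{i+1}\cdots A_{k+1}\|^2\,(A_2\cdots A_{i-1})(A_1\cdots A_{i-1})^\top g .$$
This would be a multiple of $e_1$ if all the $B_i$ vanished. Its component orthogonal to $e_1$ is thus $O(\alpha\lambda^{2k-2}\|g\|)$, so $\|\dot e_1\|=O(\alpha\lambda^{-2}\|\dot A_1\|)$. The error term in (3) is $\langle\theta[\ell],\dot e_1\rangle$, which is a coordinate of $B_1\dot e_1$. ∎

Let $\mathcal S$ be a subset of a class. Starting from a time $t'$ at which $\theta=o(1)$, define the *drift*
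$$\Delta_{\mathcal S}(t)=\int_{t'}^t\sum_{\omega\in\Omega\setminus\mathcal S}|E_\omega\Phi_\omega(\theta)|.$$
For $\omega\in\mathcal S$, let $p_\omega$ be the norm of its mode-3 row.

**Lemma A.2.** *Suppose that on a time interval $\theta=O(1)$, $Q_{\mathcal S}+\Delta_{\mathcal S}=o(1)$, and $\mathcal W_\omega=\Phi_\omega(\theta)+o(1)$ for $\omega\in\mathcal S$. Then on this interval:*

1. *$\|\theta\|\le\Lambda$, where $\Lambda$ does not depend on the assumed bounds, and*
$$\|\theta[\ell]\|^2=\sum_{\omega\in\mathcal S,\ \omega\ni\ell}p_\omega^2+o(1),\qquad \lambda^2=\sum_{\omega\in\mathcal S}p_\omega^2+o(1). \tag{4}$$
2. *If $\omega\in\mathcal S$ and $\Phi_\omega\ge c$ at some time, then $\Phi_\omega\ge c'>0$ afterwards.*
3. *If this holds for all $\omega\in\mathcal S$ from time $s$ on, then $\|E_{\mathcal S}(t)\|\le Ce^{-c(t-s)}+o(1)$.*

*Proof.* Integrating (2) gives the first identity in (4). Summing it over the labels of mode 3 gives the second. By Lemma A.1, every entry satisfies
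$$|\Phi_\omega|=\lambda^K\prod_{\ell\in\omega}\|\theta[\ell]\|+o(1). \tag{5}$$
Thus $|\Phi_\omega|\ge p_\omega^L-o(1)$ on $\mathcal S$. Since $\|E\|$ is bounded, part 1 follows.

We now have $|\Phi_\omega|\le Cp_\omega$, so $E_\omega>0$ whenever $p_\omega$ is below some constant $p_*$. By (2), as long as $\Phi_\omega>0$, the norm $p_\omega$ stays above the smaller of $p_*$ and its starting value, up to $o(1)$. The lower bound on $|\Phi_\omega|$ then prevents a change of sign. This proves part 2.

For part 3, the mode-3 rows show that the Gram matrix of $(\nabla\Phi_\omega)_{\omega\in\mathcal S}$ is at least $cI$. An observed entry $\omega'\notin\mathcal S$ contains a row of size $o(1)$ on which these $\Phi_\omega$ do not depend, so $\langle\nabla\Phi_\omega,\nabla\Phi_{\omega'}\rangle=o(1)$. Hence $\frac d{dt}\|(y-\Phi)_{\mathcal S}\|\le-c\|(y-\Phi)_{\mathcal S}\|+o(1)$. ∎

### A.2. Proof of Lemma 4.1

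Write $f=f_{\mathcal U}$ and $\hat\xi=\xi/\|\xi\|$, and denote time by $\tau$. In the time $d\sigma=\|\xi\|^{L-2}d\tau$, the direction $\hat\xi$ follows gradient ascent for $f$ on the sphere. So $f(\hat\xi)$ is nondecreasing, and
$$\frac{d}{d\tau}\|\xi\|^{2-L}=-L(L-2)f(\hat\xi). \tag{6}$$

**Blow-up.** Since $f$ is multilinear, $\nabla f$ is divergence-free and the flow preserves Lebesgue measure. It also preserves the induced measure on the level set where all differences of squared factor norms vanish. In both cases $\mathcal P$ carries an invariant measure with positive density that is finite on bounded sets.

Consider the points of a ball along whose trajectories $f\le0$ forever. They form a forward invariant set. By Poincaré recurrence, almost all of them are recurrent, hence critical, hence zeros of $f$. So this set is null. Every other trajectory blows up, by (6). By (T1), $\hat\xi$ then converges to a point $\theta^*$ with $\nabla f(\theta^*)=\kappa\theta^*$, where $\kappa=Lf(\theta^*)>0$.

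**The limit direction.** This equation forces $B_i=0$ and $\lambda_i=L^{-1/2}$. It also shows that if a group $g$ contributes $\pi_gf(\theta^*)$ to $f(\theta^*)$, then its rows have total squared norm $\pi_g/L$ in each of modes 1, 2 and 3.

For the groups with $\pi_g>0$, multiply these rows by $(\pi_g'/\pi_g)^{1/2}$, where $\sum_g\pi_g'=1$. This preserves all factor norms and multiplies $f$ by $\sum_g(\pi_g')^{3/2}\pi_g^{-1/2}$, which is strictly convex in $\pi'$. By (T2), almost surely only one group $\mathcal G$ is present.

The rows outside $\mathcal G$ then have zero gradient and so vanish. If $\mathcal G$ is a pair, criticality also makes $(x_{a_i},x_{b_i})$ parallel to $(x_a,x_b)$. Thus $f(\theta^*)=yL^{-L/2}$, where $y$ is the observed value on $\mathcal G$.

Such points form a compact manifold $\mathcal M$. Up to signs, it is parametrized by the unit vectors $e_1,\dots,e_k$ of each mode and, for a pair, by an angle $\varphi$. For a pair, $\Phi_{\mathsf a_i}$ and $\Phi_{\mathsf b_i}$ are positive multiples of $\cos^2\varphi$ and $\sin^2\varphi$. Both are positive off a null subset of $\mathcal M$.

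**Linearization.** Rotate so that each $e_i$ is the first basis vector and $\varphi=0$. Let $\mu_1,\dots,\mu_L$ be the coordinates that are nonzero at $\theta^*$. The other groups contribute only at third order, since their entries have at least three labels outside $\mathcal G$. So, up to signs and third-order terms,
$$f=y\prod_i\mu_i+\kappa\sum_j c_jc_j'.$$
Here the $(c_j,c_j')$ are disjoint pairs of coordinates, one for each dimension of $\mathcal M$. They match the first row of $A_i$ with the first column of $A_{i+1}$ and, for a pair, $x_{b_i}$ with $x_b$.

The linearization $\nabla^2f-\kappa I$ on the sphere therefore has eigenvalue $0$ along $\mathcal M$, and eigenvalues in $\{-\kappa,-2\kappa\}$ normal to it. The rows outside $\mathcal G$ lie in the eigenspace of $-\kappa$. Together with (T3), this proves parts 1 and 2.

**The outside rows.** On the stable manifold of $\theta^*$, let $\zeta$ be the coordinate of the starting point in the chart (T4). The outside rows of $e^{\kappa\sigma}\hat\xi$ converge to those of $\zeta$. Also, $e^{-\kappa\sigma}\|\xi\|$ has a positive limit, because $\frac{d}{d\sigma}\log\|\xi\|=Lf(\hat\xi)$ converges to $\kappa$ exponentially.

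So the outside rows of $\xi$ converge to a positive multiple of those of $\zeta$. Part 3 can fail only when $\zeta$ lies in finitely many hyperplanes. Fubini's theorem on the foliation (T3) completes the proof, since the flow preserves null sets. ∎

### A.3. Proof of Theorem 3.3

#### A.3.1. The order of emergence

We first define a limit process. Let $\tau_0=0$, and let $\mathcal U_1$ be the set of positive entries. In stage $j$, the remaining $\xi_r$ follow $\nabla f_{\mathcal U_j}$ until the first of them blows up, at time $\tau_j$, on a group $\mathcal G_j$. Renumber this block as $j$ and remove it. Let $\mathcal C_j$ be the class containing $\mathcal G_j$, and set $\mathcal U_{j+1}=\mathcal U_j\setminus\mathcal C_j$. Stop if no class contains $\mathcal G_j$ or if no entry is left.

Almost surely, there are no ties and Lemma 4.1 applies in every stage. Indeed, fix the identities and initial values of the first $j-1$ removed blocks. The other blocks have then been transported by one diffeomorphism between open subsets of $\mathcal P$, which preserves null sets. Level sets of the blow-up time are null, because each meets a ray at most once.

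Call the initialization *good* if $\mathcal G_1=\{\mathsf D\}$ and, when $K=0$, also
$$\mathcal G_2=\{\mathsf H\},\qquad 24m\,\tau_2\,Q^*\le1,\qquad\text{where } Q^*=\lim_{\tau\uparrow\tau_1}Q_{\{\mathsf D\}}(\xi_1(\tau)). \tag{7}$$
For a good initialization with $R\ge m+1$, the process runs through all $\chi$ classes. Here $\chi=3$ if $K=0$, and $\chi=m+1$ otherwise.

**Lemma A.3.** *The initialization is good with probability tending to $1$ as $R\to\infty$.*

*Proof.* All asymptotics here are in probability as $R\to\infty$. Let $\varrho=\max_r\|\xi_r(0)\|$. Norms and directions are independent. So the largest norm in any fixed nonempty open cone is, like $\varrho$, asymptotic to $\sqrt{2\log R}$.

Put $f_{\mathsf D}=20mL^{-L/2}$. Applying (6) in narrow cones around a maximizer for $\mathsf D$ gives
$$\tau_1\le(1+o(1))\frac{\varrho^{2-L}}{L(L-2)f_{\mathsf D}}.$$
A block that blows up on another group has $f(\hat\xi)\le f_{\mathsf D}/2$ throughout, so it is slower. Hence $\mathcal G_1=\{\mathsf D\}$.

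Let $K=0$. The four coordinates of $\mathsf D$ decouple from the remainder $\tilde\xi_r$, which follows $\nabla f_{\mathcal U_2}$ from time $0$. Applying (6) to those four coordinates of $\xi_1$ shows that their initial norm is $(1-o(1))\varrho$. So $\|\tilde\xi_1(0)\|=o(\varrho)$. Since $\tau_1=O(\varrho^{-2})$, equation (6) gives $Q^*=o(\varrho^2)$.

Finally, apply the same cone comparison to the $\tilde\xi_r$, with $\mathsf H$ in place of $\mathsf D$. The fast block that it produces is not block 1, whose remainder is small. Thus $\mathcal G_2=\{\mathsf H\}$ and $\tau_2=O(\varrho^{-2})$, which gives (7). ∎

From now on, fix a good initialization and write $Q_r=Q_{\mathcal C_r}(\theta_r)$.

**Proposition A.4.** *For each $j\le\chi$, there is a time $t_j=(\tau_j+o(1))\alpha^{2-L}$ at which the following holds.*

- *(a) For $r>j$, we have $\theta_r/\alpha\to\xi_r(\tau_j)$.*
- *(b) For $r\le j$, we have $\theta_r=O(1)$, $Q_r=o(1)$, and $\Phi_\omega(\theta_r)=y_\omega+o(1)$ on $\mathcal C_r$. Also, (4) holds with $\mathcal S=\mathcal C_r$.*
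- *(c) If $K=0$, then $Q_r=O(\alpha^2)$ and $\Delta_{\mathcal C_r}=o(1)$ for $r\le j$. Moreover, $Q_1(t_1)\le(Q^*+o(1))\alpha^2$.*

We argue by induction, starting from $t_0=0$. In stage $j$, abbreviate $\mathcal U=\mathcal U_j$, $\mathcal G=\mathcal G_j$, $\mathcal C=\mathcal C_j$ and $\theta=\theta_j$. Call the blocks $r<j$ *old*, and put
$$\mathcal F=\bigcup_{r<j}\mathcal C_r,\qquad V=\sum_{r<j}\Phi(\theta_r),\qquad P=Q_{\mathcal G}(\theta).$$
Several estimates are proved by continuation. We assume provisional bounds up to their first failure, and then recover them with constants that do not depend on the provisional ones. The provisional bound on block norms is always $\Lambda+1$.

#### A.3.2. Stability of the old blocks

**Lemma A.5.** *Let $K\ge1$ and $\phi(t)=\max_{\omega\in\Omega\setminus\mathcal U}|\mathcal W_\omega-V_\omega|$. As long as $\sup\phi+\int\phi=o(1)$ over $[t_{j-1},t]$, the old blocks move by $o(1)$, and*
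$$\|E_{\Omega\setminus\mathcal U}\|+\|V_{\mathcal U}\|\le o(1)\,e^{-c(t-t_{j-1})}+C\sup\phi .$$

*Proof.* The case $j=1$ is trivial. Call an observed entry a *guard* of a class if it has exactly one label outside that class. The guards of $\{\mathsf D,\mathsf H\}$ are the entries of $Z_1$. The guards of $\{\mathsf a_i,\mathsf b_i\}$ are the entries of $Z_2$ that contain $a_i$. For each class, the table in Section 3 shows that:

- every observed entry not in the class has an outside label in mode 1 or 2;
- each outside label of mode 1 or 2 lies in exactly one guard of the class, and that entry guards no other class;
- every positive entry not in the class has outside labels in modes 1, 2 and 3.

Let $\Theta$ collect the old blocks. Assume provisionally that $\Theta$ is within a small constant $\eta$ of $\Theta(t_{j-1})$. Then its outside rows are $O(\eta)$. By (b), its factors $G$ and its inside coordinates are bounded away from zero.

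Let $v$ collect the outside coordinates $x_\ell$ of the old blocks in modes 1 and 2. Let $\epsilon$ be the vector of the $y_\omega-V_\omega$ over $\mathcal F$ and the guards of the old classes. Let $J$ be the Jacobian of these $V_\omega$.

At a guard, $V_\omega$ equals one coordinate of $v$ times a factor bounded away from zero, plus $O(\eta\|v\|)$. Hence $\|v\|\le C\|\epsilon\|$. At all observed entries not represented in $\epsilon$, we have $V_\omega=O(\eta\|v\|)$. For $\omega\in\mathcal U$, we also have $\nabla V_\omega=O(\eta\|v\|)$. Therefore
$$\dot\Theta=J^\top\epsilon+O(\eta\|\epsilon\|+\phi).$$

Assign to each guard its outside row, and to each entry of $\mathcal F$ its mode-3 row, in the corresponding block. Varying these rows along $e_1$ gives a square submatrix of $J$. It is diagonal up to $O(\eta)$, with diagonal bounded away from zero. So $JJ^\top\succeq cI$.

Since $\dot\epsilon=-J\dot\Theta$, for small $\eta$ we obtain
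$$\tfrac{d}{dt}\|\epsilon\|\le-c\|\epsilon\|+C\phi,\qquad \|\dot\Theta\|\le C(\|\epsilon\|+\phi).$$
Integrating from $\epsilon(t_{j-1})=o(1)$ proves the lemma. ∎

**Lemma A.6.** *Let $K=0$, $\nu\in\{j-1,j\}$ and $Q=\sum_{r\le\nu}Q_r$. Suppose that the blocks $r\le\nu$ are $O(1)$, the others are $O(\alpha)$, $Q=O(\alpha^2)$, and $\|E_{\mathcal F}\|\le\frac12$. If $\nu=j=2$, suppose also that $P=O(\alpha^2)$ or $\|E\|^2\le2m+1$. Then*
$$\tfrac d{dt}\|E_{\mathcal F}\|\le-c\|E_{\mathcal F}\|+O(\alpha^2), \tag{8}$$
$$\dot Q+\tfrac12\|E_Z\|^2\le\begin{cases}12mQ^2+o(\alpha^4)&\text{if }\nu=1,\\ O(\alpha^4\|E_{\mathcal F}\|)+o(\alpha^4)&\text{if }\nu=2,\ j=3,\\ O(\alpha^4+\alpha^2\|E_{\mathcal F}\|)&\text{if }\nu=j.\end{cases} \tag{9}$$
*For $r\le\nu$, the drift $\Delta_{\mathcal C_r}$ grows at rate $O(\alpha\|E_Z\|+\alpha^2\|E_{\mathcal F}\|+\alpha^4)$.*

*Proof.* Let $q_r(\omega)$ count the labels of $\omega$ outside $\mathcal C_r$. Then $\Phi_\omega(\theta_r)=O(\alpha^{q_r(\omega)})$ for $r\le\nu$. On $Z$ we have $q_r\ge1$. For positive $\omega\notin\mathcal C_r$ we have $q_r(\omega)=4$, except that $q_2(\mathsf a_i)=q_3(\mathsf b_i)=2$.

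We have $\dot E=-\Gamma E$, where $\Gamma$ is the Gram matrix of the gradients of the $\mathcal W_\omega$. The mode-3 coordinates give $\Gamma_{\mathcal F\mathcal F}\succeq cI$. Let $\omega\in\mathcal F$ and $\omega'\notin\mathcal F$. A block $r\le\nu$ contributes to $\Gamma_{\omega\omega'}$ only through shared labels. Its contribution is $O(\alpha^{q_r(\omega)+q_r(\omega')})$ if one of the two entries is in $\mathcal C_r$, and $O(\alpha^{q_r(\omega)+q_r(\omega')-2})$ otherwise. So $\Gamma_{\omega\omega'}=O(\alpha^2)$ for positive $\omega'$. For $\omega'\in Z$, both $\Gamma_{\omega\omega'}$ and $E_{\omega'}$ are $O(\alpha)$. This proves (8).

By (2),
$$\dot Q=2\sum_{\omega\in\Omega} E_\omega\sum_{r\le\nu}q_r(\omega)\Phi_\omega(\theta_r).$$
We bound the terms in turn.

*Entries of $Z$.* The inner sum is $-E_\omega+O(\alpha^2)$. If $\nu\le2$, it is $-qE_\omega+O(\alpha^3)$ for some $q\ge1$. Indeed, $q_1+q_2\ge4$, so either $q_1=q_2=2$ or one of them is at least 3. These entries thus contribute at most $-\frac32\|E_Z\|^2+O(\alpha^4)$, and the error is $O(\alpha^6)$ if $\nu\le2$.

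*Block 2 on the $\mathsf a_i$.* If $j=2$ and $P=O(\alpha^2)$, these terms are $O(\alpha^4)$. Otherwise $\|E\|^2\le2m+1$; for $j=3$, this follows from (b) and the monotonicity of $\|E\|$. Then $\Phi_{\mathsf H}(\theta_2)\ge8m$. Every rank-one tensor satisfies
$$\Phi_{\mathsf a_i}\Phi_{\mathsf H}=\Phi_{(H,i,a_i,b)}\,\Phi_{(i,H,H,a)} .$$
As $i$ varies, the right side involves $2m$ distinct entries of $Z$. On them, $\Phi_\omega(\theta_2)=-E_\omega+O(\alpha^2)$, with error $O(\alpha^4)$ if $\nu=2$. Since $2\sqrt{2m+1}/(8m)<0.3$, the absolute values of these terms sum to at most $\frac12\|E_Z\|^2+O(\alpha^4)$. The error is $O(\alpha^8)$ if $\nu=2$.

*Block 3 on the $\mathsf b_i$.* These terms are $O(\alpha^2\|E_{\mathcal F}\|)$.

*Positive entries with $q_r=4$.* These terms are $O(\alpha^4)$. If $\nu=1$, their sum is at most $8\|E\|(Q/4)^2\le12mQ^2$, because $\|E\|\le24m$. If $\nu=2$ and $j=3$, they are $O(\alpha^4\|E_{\mathcal F}\|)$, except for block 1 on the $\mathsf a_i$. For that block, $Z_1$ bounds the coordinates of index $i$ in modes 1 and 2 by $C\|E_Z\|+O(\alpha^3)$. The exceptional terms are therefore $O(\alpha^2\|E_Z\|^2+\alpha^8)$.

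Summing gives (9). All terms from positive entries were bounded in absolute value, and $E_Z=O(\alpha)$, so the bound on the drift follows too. ∎

#### A.3.3. Proof of Proposition A.4

**Step 1: waiting.** Fix $\tau'<\tau_j$. We claim that $E=y\mathbf 1_{\mathcal U}+o(1)$ as long as $t\le\tau'\alpha^{2-L}$ and the blocks $r\ge j$ are $O(\alpha)$. This is clear for $j=1$. For $K\ge1$, it follows from Lemma A.5 with $\phi=O(\alpha^L)$.

For $K=0$, use Lemma A.6 with $\nu=j-1$. By (8), $E_{\mathcal F}$ stays $o(1)$ and decays to $O(\alpha^2)$. If $j=2$, then (7) and (9) give $Q\le(2Q^*+o(1))\alpha^2$. If $j=3$, then (9) gives $Q\le Q(t_2)+o(\alpha^2)$. In both cases $\int\|E_Z\|^2=O(\alpha^2)$. By Cauchy–Schwarz the drifts stay $o(1)$, so Lemma A.2 keeps the old blocks bounded. The hypotheses of Lemma A.6 thus persist, and the claim follows.

By homogeneity and continuous dependence, $\theta_r(\alpha^{2-L}\tau)/\alpha\to\xi_r(\tau)$ uniformly on $[\tau_{j-1},\tau']$ for $r\ge j$. Now let $\tau'\uparrow\tau_j$ sufficiently slowly as $\alpha\to0$. We obtain a time $t'=(\tau_j+o(1))\alpha^{2-L}$ up to which the bounds on the old blocks hold and $\lambda\le\sqrt\alpha$. By Lemma 4.1, at time $t'$,
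$$\alpha=o(\lambda),\qquad \hat\theta\to\theta^*,\qquad P=O(\alpha^2).$$
Moreover, the $|x_\ell|/\alpha$ outside $\mathcal G$ converge to distinct limits. If $K=0$ and $j=1$, then $P(t')=(Q^*+o(1))\alpha^2$.

The rest of the stage will last $o(\alpha^{2-L})$. Since $E$ is bounded, the blocks $r>j$ move by $o(\alpha)$ during it, which gives (a). If $K=0$, then as long as Lemma A.6 applies with $\nu=j$, it gives
$$E_{\mathcal F}=O(\alpha^2),\qquad Q\le Q(t')+o(\alpha^2),\qquad \int_{t'}^t\|E_Z\|^2=O(\alpha^2), \tag{10}$$
and all drifts remain $o(1)$. This will give (c), and it preserves (b) for the old blocks.

**Step 2: growth.** Assume provisionally that $P=O(\alpha^2)$ and $\int_{t'}^t\lambda^{L-1}=O(1)$. Then
$$\|E_{\Omega\setminus\mathcal U}\|+\|V_{\mathcal U}\|\le C\Big(\alpha+\sup_{[t',t]}\sqrt P\Big), \tag{11}$$
with $C$ independent of the two provisional constants. For $K=0$, this follows from (10). For $K\ge1$, it follows from Lemma A.5, since $\phi\le C\lambda^{L-1}\sqrt P+O(\alpha^L)$.

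Consequently $\|E-y\mathbf 1_{\mathcal U}\|\le\lambda$ while $\lambda$ is below a small constant $\rho$. Let $u$ be the distance from $\hat\theta$ to the manifold of maxima. In the time $d\sigma=\|\theta\|^{L-2}dt$, and near $\theta^*$, nondegeneracy gives
$$u'\le-cu+C\lambda,\qquad \|\hat\theta'\|\le C(u+\lambda),\qquad \lambda'\ge c\lambda.$$
So $\hat\theta$ moves by at most $C\rho+o(1)$ before $\lambda$ reaches $\rho$, and $\dot\lambda\asymp\lambda^{L-1}$ throughout. For small $\rho$, we then have $\Phi_\omega\ge c\rho^L$ for all $\omega\in\mathcal G$.

The drift $\Delta_{\mathcal G}$ is at most $C\int\lambda^{L-1}\sqrt P=O(\alpha)$, so Lemma A.2 applies with $\mathcal S=\mathcal G$. For any fixed $\delta>0$, after a further time $O(1)$, we reach a time $t''$ with $\|E_{\mathcal G}\|\le\delta$. Altogether,
$$t''-t'=o(\alpha^{2-L}),\qquad \int_{t'}^{t''}\lambda^{L-1}=O(1),\qquad \int_{t'}^{t''}\lambda^{L-3}=O\big(1/\lambda(t')\big)=o(1/\alpha). \tag{12}$$

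Entries of $\mathcal U\setminus\mathcal G$ have at least three labels outside $\mathcal G$, so
$$\tfrac d{dt}\sqrt P\le C\lambda^{L-1}\|E_{\Omega\setminus\mathcal U}\|+C\lambda^{L-3}P.$$
By (11), (12) and Gronwall's inequality, $P=O(\alpha^2)$ with a constant independent of the provisional ones. This closes the continuation argument.

If $\mathcal G=\mathcal C$, let $\delta\to0$ sufficiently slowly and set $t_j=t''$. The stage is then complete.

Otherwise, fix $\delta=\frac12$, and let $\ell$ be a label inside $\mathcal C$ and outside $\mathcal G$. An entry of $\mathcal U$ containing $\ell$ has two further labels outside $\mathcal G$. Any other observed entry containing $\ell$ has residual $O(\alpha)$ and a label outside $\mathcal C$. So (3) gives $\dot x_\ell=O(\alpha^2\lambda^{L-3})$. By (12), $x_\ell$ changes by $o(\alpha)$ on $[t',t'']$.

**Step 3: capture.** There remain the case $K\ge1$, $j=1$, and the case $K=0$, $j\in\{2,3\}$. In both, $\mathcal G$ is a single entry. Each $\omega\in\mathcal C\setminus\mathcal G$ has $q$ labels outside $\mathcal G$, and no other entry of $\mathcal C$ contains them. Here $q=4$ if $K\ge1$, and $q=3$ if $K=0$. In both cases $q<L$.

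We work on $[t'',t''+T\alpha^{2-q}]$ for a large constant $T$. This interval has length $o(\alpha^{2-L})$. We first bound the contribution of the entries not in $\mathcal C$ to (3), for these $q$ labels.

*Case $K=0$.* We have $\|E\|^2\le2m+1$ from $t''$ on, so (10) holds. The entries of $Z$ contribute $O(\alpha\|E_Z\|)$, whose integral is $O(\alpha^{3/2})$ by Cauchy–Schwarz. The only positive entry that contributes is the partner of $\omega$ in its pair $\{\mathsf a_i,\mathsf b_i\}$. It adds $O(\alpha^2|x_{\ell'}|)$ to $\dot x_\ell$, where $\ell'\ne\ell$ is another of the three labels.

*Case $K\ge1$.* Assume provisionally that $Q_1=O(\alpha^2)$. Since $\|E\|\le11m$, we have $\Phi_{\mathsf D}\ge8m$. Let $v$ collect the coordinates outside $\mathcal C$ in modes 1 and 2. The entries of $Z_1$ give $\|v\|\le C\|E_Z\|+O(\alpha^L)$. Every entry of $Z$ contains a coordinate of $v$. Each $\mathsf a_i$ and $\mathsf b_i$ contains two, together with a third outside label. So (2) gives
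$$\dot Q_1\le-\|E_Z\|^2+O(\alpha^{2L}).$$
Hence $Q_1=O(\alpha^2)$ and $\int\|E_Z\|^2=O(\alpha^2)$. The contribution to (3) and the rate of the drift are both $O(\|E_Z\|^2+\alpha^{2L})$, so their integrals are $O(\alpha^2)$.

In both cases, Lemma A.2 applies with $\mathcal S=\mathcal C$. It keeps $\theta$ bounded and keeps the entry of $\mathcal G$ bounded away from zero. By (T1), the trajectory has length $O(1)$, so the error term in (3) has integral $O(\alpha^2)$.

Let $x\in\mathbb R^q$ collect the coordinates of $\omega$ outside $\mathcal G$. Apart from the partner term, we have shown that
$$\dot x=\gamma(t)\,\nabla(x_1\cdots x_q)+\psi(t),\qquad \int\|\psi\|=o(\alpha).$$
Here $\gamma=E_\omega G$ if $K\ge1$. If $K=0$, then $\gamma$ is $E_\omega$ times the mode-4 coordinate of $\mathcal G$. As long as $\Phi_\omega\le\frac12$, the coefficient $\gamma$ has constant sign, and $|\gamma|$ lies between two positive constants independent of $T$. After changing the sign of one coordinate, we may assume $\gamma>0$.

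In the time $\alpha^{q-2}\int\gamma$, the vector $x/\alpha$ converges to a solution of $\bar x'=\nabla(\bar x_1\cdots\bar x_q)$. The partner term is negligible on this scale. The differences $\bar x_i^2-\bar x_{i'}^2$ are conserved, and they are nonzero by Steps 1 and 2. So all but the smallest coordinate are bounded away from zero, and the product increases at a rate bounded below. While the product is nonpositive, $\|\bar x\|$ does not increase. The product therefore becomes positive in finite time.

Thus, after time $O(\alpha^{2-q})$ and an even number of sign changes, all coordinates of $x$ are at least $c\alpha$. From then on, the main term dominates the partner term, and $\mu=\min_ix_i$ satisfies
$$\mu(t)\ge c\alpha-o(\alpha)+c\int\mu^{q-1}.$$
This would force blow-up within time $O(\alpha^{2-q})$. Since $\theta$ is bounded, $\Phi_\omega$ reaches $\frac12$ earlier.

For large $T$, this happens for every $\omega\in\mathcal C\setminus\mathcal G$ in the first half of the interval. By parts 2 and 3 of Lemma A.2, we have $E_{\mathcal C}=o(1)$ after a further time $\log(1/\alpha)$. Taking this time as $t_j$ completes the induction. ∎

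#### A.3.4. The limit

At time $t_\chi$, the parameters are bounded and $\mathcal L=o(1)$. By the inequality in (T1), the rest of the trajectory has length $O(\mathcal L^{1-\beta})=o(1)$ and converges to zero loss. So the blocks $r>\chi$ tend to zero. Every learned tensor is a completion and is a sum of $\chi$ rank-one terms, each supported on the labels of one class.

If $K=0$, Proposition 3.2 gives the claim.

If $K\ge1$, then (4) and (5) show that the term for $\{\mathsf a_i,\mathsf b_i\}$ has four nonzero entries, each equal to $\pm1$. One of them is the test entry. The $m+1$ terms have disjoint supports in mode 1 and in mode 2, and each has norm at least 2. The mode-1 flattening therefore has $m+1$ singular values that are at least 2. This gives both the rank and the distance bound. Lemma A.3 completes the proof. ∎

### A.4. Proof of Theorem 3.4

The groups are now the diagonal entries. They share no labels, so the proof of Lemma 4.1 applies unchanged.

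If $K\ge1$, take $\Omega$ as the only class. Then $Q_\Omega$ and $\Delta_\Omega$ vanish identically. Steps 1–3 apply with $j=1$ and $q=4$, with no entries outside the class to estimate. So one block fits all of $\Omega$, and the argument of Section A.3.4 gives rank 1.

If $K=0$, the flow splits into $d$ independent systems, one for each index. Each is the problem with $d=1$, in which Steps 1 and 2 show that exactly one block emerges. By symmetry, the $d$ selected blocks are independent and uniform on $\{1,\dots,R\}$. Distinct selected blocks have disjoint supports in every mode, so the learned rank is the number of distinct ones. All $d$ are distinct with probability $\prod_{i<d}(1-i/R)$. ∎
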